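# Minimax Rates for Estimating Payoff Parameters from a Ranked Equilibrium in Smooth Linear Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately payoff parameters can be estimated from one equilibrium of a linear quadratic game on an unobserved network of $N$ agents, sampled from a known graphon. The least squares estimator analyzed by Al Taha and Parise uses the agents' labels only through their order. For this input, we determine the local minimax rate of every linear function of the parameter. The result covers identifiable games with positive $C^2$ payoff coefficients, contractive best responses, interior equilibria and a $C^2$ graphon with values in $(0,1)$. The lower bound assumes Gaussian measurement error of size at least $(\log N)/N$. A one-step estimator attains the rate for every error size from $0$ to $N^{-1/2}$. With homogeneous parameters, least squares always has error of exact order $N^{-1/2}$, whereas rank-one graphons realize the minimax rate $N^{-1+1/(4k)}$ for every integer $k\ge1$. We also construct a polynomial graphon for which $N^{-1/2}$ cannot be improved.

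## I. INTRODUCTION

A planner who wants to intervene in a large networked population needs to know how strongly agents respond to their neighbors. Actions are often easier to measure than links. It is therefore useful to know how much one equilibrium reveals about payoffs when only the distribution of the network is available.

Following a proposal of Parise and Ozdaglar [2], Al Taha and Parise [1] study an estimator for this setting. Each agent has a label in $[0,1]$, and links form with probabilities given by a graphon. The planner lists the actions in the order of the labels, places them on a regular grid, and fits the equilibrium of the graphon game by least squares. Under an identifiability condition this estimator is consistent [2], and [1] proves its uniqueness and verifies the condition for linear quadratic (LQ) games. Although [1] assumes that the labels are known, the estimator needs only their ranks. It thus applies when the trait that drives link formation is observed on an ordinal scale.

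We ask how far this estimator can be improved on the same input. Two errors enter the data. Random links perturb each action by about $N^{-1/2}$, and averaging reduces this to $N^{-1}$. The labels also deviate from the grid by about $N^{-1/2}$. These deviations resemble a Brownian bridge and do not average out. A change of parameter is hard to detect when a displacement of the labels can imitate it.

Our first contribution turns this observation into matching upper and lower bounds for smooth LQ games (Assumptions 1 and 2). The upper bound allows measurement error of size $0$ to $N^{-1/2}$. The lower bound needs error of size at least $(\log N)/N$, which is the effect of about $\log N$ links and is far below the fluctuations created by the network. Our second contribution evaluates the rate. For homogeneous games satisfying these assumptions, we obtain the following orders of error.

| Graphon | Least squares | Minimax |
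|---|---|---|
| $g(x)g(y)$ with $g'>0$ on $[0,1]$ | $N^{-1/2}$ | $N^{-3/4}$ |
| $g(x)g(y)$ with $g'\propto[x(1-x)]^{k-1}$ | $N^{-1/2}$ | $N^{-1+1/(4k)}$ |
| The example in Proposition 4 | $N^{-1/2}$ | $N^{-1/2}$ |

Estimators of peer effects with missing network data are developed in [3], [4]. Minimax rates and weak identification with an observed network are studied in [5], [6], and [7] gives minimax bounds for inverse mean field games from many trajectories. Related statistical problems include boundary estimation with observation error [8] and unlinked regression with vanishing noise [9]. To our knowledge, no minimax lower bound has been given for the input used in [1], nor any estimator that beats $N^{-1/2}$ on it. Our estimator combines Lloyd's generalized least squares for order statistics [10] with Le Cam's discretized one-step method [11, Sec. 5.7]. Our local limit estimate follows the Fourier method used to count graphs with given degrees [12], [13].

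Section II recalls the model and Section III states the estimation problem. Section IV proves the main theorem, and Section V evaluates the rate. The remaining proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1])$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix or operator, and $\|\cdot\|_F$ is the Frobenius norm. A vector $f\in\mathbb R^N$ is identified with the function equal to $f_i$ on $(\frac{i-1}N,\frac iN]$, so $\|f\|=|f|/\sqrt N$. The space $H_0^1$ consists of absolutely continuous $u$ with $u'\in L^2$ and $u(0)=u(1)=0$. Such functions satisfy $\|u\|_\infty\le\|u'\|$. The constants $c,C>0$ do not depend on $N$, and $\asymp$ means equality up to such factors.

## II. RECAP ON LINEAR QUADRATIC NETWORK GAMES

### A. Graphon games

Let $W$ be a symmetric graphon with operator $(\mathbb Wf)(x)=\int_0^1W(x,y)f(y)dy$. Recall that $\|\mathbb W\|=\lambda_{\max}(\mathbb W)$. An agent with label $x$ and local aggregate $z$ chooses $s$ in a compact interval $\mathcal S$ to maximize
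$$-\tfrac12s^2+(a_\eta(x)+b_\eta(x)z)s .$$
The parameter $\eta\in\Xi\subset\mathbb R^n$ is unknown. In the graphon game, the aggregate of a profile $s$ is $\mathbb Ws$.

**Assumption 1 (Smooth game).**

1. $W$ is $C^2$ on $[0,1]^2$ and takes values in $(0,1)$.
2. $\Xi$ is compact and convex. The functions $a_\eta(x),b_\eta(x)$ are positive and jointly $C^2$ in $(x,\eta)$.
3. For all $\eta\in\Xi$, we have $\|b_\eta\|_\infty\lambda_{\max}(\mathbb W)<1$, and $\bar s_\eta:=(\mathbb I-b_\eta\mathbb W)^{-1}a_\eta$ takes values in the interior of $\mathcal S$.

Then $\bar s_\eta$ is the unique equilibrium. Both $\bar z_\eta:=\mathbb W\bar s_\eta$ and $\bar s_\eta=a_\eta+b_\eta\bar z_\eta$ are positive and jointly $C^2$.

### B. Sampled network games

Let $t_1\le\dots\le t_N$ be the order statistics of $N$ independent uniform labels. Given $t$, each pair $i<j$ is linked independently with probability $p_{ij}=W(t_i,t_j)$. Let $P$ be the adjacency matrix, with zero diagonal. Agent $i$ has label $t_i$ and aggregate $[Ps]_i/N$. We denote the equilibrium by $s\in\mathbb R^N$. It is unique with probability tending to one (Lemma 2), and otherwise any equilibrium may be selected.

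We will use the quantities
$$\bar P=\mathsf E[P\mid t],\qquad Z=P-\bar P,\qquad \mathbf a=[a_\eta(t_i)]_i,\qquad b_i=b_\eta(t_i),$$
$$B=\operatorname{diag}(b_i),\qquad A=BP/N,\qquad \bar A=B\bar P/N,\qquad m=(I-\bar A)^{-1}\mathbf a .$$
The displacement of the labels from the grid is $\Delta(x)=t_{\lceil Nx\rceil}-x$.

Call $t$ *$K$-regular* if $\max_i|t_i-i/N|\le KN^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this has probability at least $1-2e^{-2K^2}$. For such $t$ and absolutely continuous $f$, integration by parts gives
$$\Big|\frac1N\sum_jf(t_j)-\int_0^1f\Big|\le\frac{K+1}{\sqrt N}\int_0^1|f'|. \tag{1}$$

## III. THE PARAMETER ESTIMATION PROBLEM

The planner knows $W$ and the form of the payoffs, and observes only
$$Y=s+\sigma_N\xi ,$$
where $\xi$ is an independent standard Gaussian vector. We denote the law of $Y$ by $\mathsf P_\eta$ and its conditional law given the labels by $\mathsf P_{\eta,t}$. The estimator of [1], [2], where $\sigma_N=0$, is
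$$\hat\eta\in\arg\min_{\eta\in\Xi}\|Y-\bar s_\eta\|^2. \tag{2}$$
We work near a point $\bar\eta$ satisfying the identifiability condition of [1]. An omitted subscript $\eta$ means $\bar\eta$.

**Assumption 2 (Identifiability).** The point $\bar\eta$ is interior to $\Xi$, and there is $L>0$ such that $|\eta-\bar\eta|\le L\|\bar s_\eta-\bar s_{\bar\eta}\|$ for all $\eta\in\Xi$.

A parameter change $v\in\mathbb R^n$ and a label displacement $u\in L^2$ affect best responses, to first order, through
$$\mathbb D_\eta v=v^\top(\nabla_\eta a_\eta+\bar z_\eta\nabla_\eta b_\eta),$$
$$(\mathbb K_\eta u)(x)=\bar s_\eta'(x)u(x)+b_\eta(x)\int_0^1\partial_yW(x,y)\bar s_\eta(y)u(y)dy .$$
The second term of $\mathbb K_\eta$ appears because moving one label changes the aggregates of all other agents.

Let $\mathbb G$ be the integral operator with kernel $G(x,y)=\min(x,y)-xy$. Define
$$\Gamma_\eta=N^{-1}\mathbb K_\eta\mathbb G\mathbb K_\eta^*+N^{-2}\mathbb I,\qquad \mathcal I_N(\eta)=\mathbb D_\eta^*\Gamma_\eta^{-1}\mathbb D_\eta\in\mathbb R^{n\times n}.$$
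Lemma 1 shows that
$$v^\top\mathcal I_N(\eta)v=\min_{u\in H_0^1}\mathcal E_\eta(v,u),\qquad \mathcal E_\eta(v,u):=N\|u'\|^2+N^2\|\mathbb D_\eta v+\mathbb K_\eta u\|^2. \tag{3}$$
The first term is the statistical cost of displacing the labels. The second is the cost of the discrepancy that remains.

To improve (2), let $\eta_0$ be a point of $\Xi\cap N^{-1/2}\mathbb Z^n$ nearest to $\hat\eta$, and set
$$\tilde\eta=\eta_0+\mathcal I_N(\eta_0)^{-1}\mathbb D_{\eta_0}^*\Gamma_{\eta_0}^{-1}R_{\eta_0},\qquad R_\eta:=Y-a_\eta-b_\eta\mathbb WY. \tag{4}$$
If this is undefined, put $\tilde\eta=\hat\eta$. The construction uses neither $\bar\eta$ nor $\sigma_N$.

## IV. THE MINIMAX RATE

For a fixed nonzero $\ell\in\mathbb R^n$, let
$$r_N(\ell)=\big(\ell^\top\mathcal I_N(\bar\eta)^{-1}\ell\big)^{1/2},\qquad \mathcal B_N(H)=\{\eta\in\Xi:|\eta-\bar\eta|\le HN^{-1/2}\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold.*

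1) *$cN^{-1}\le r_N(\ell)\le CN^{-1/2}$.*

2) *If $0\le\sigma_N\le N^{-1/2}$, then for every $H$,*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{\eta\in\mathcal B_N(H)}\mathsf P_\eta\big(|\ell^\top(\tilde\eta-\eta)|\ge Mr_N(\ell)\big)=0 .$$

3) *If $\sigma_N\ge(\log N)/N$, then for every $M>0$ there is $H$ such that*
$$\liminf_{N\to\infty}\ \inf_{\check\eta}\sup_{\eta\in\mathcal B_N(H)}\mathsf P_\eta\big(|\ell^\top(\check\eta-\eta)|\ge Mr_N(\ell)\big)>0 ,$$
*where the infimum is over all estimators based on $Y$.*

*Proof.* 1) This follows from Lemma 1(ii).

2) Consider any sequence of true parameters $\eta\in\mathcal B_N(H)$. Assumption 2, (2) and Lemma 3 give
$$|\hat\eta-\bar\eta|\le2L\|Y-\bar s_{\bar\eta}\|=O_P(N^{-1/2}). \tag{5}$$
Outside an event of arbitrarily small probability, $\eta_0$ therefore lies in a deterministic set of boundedly many grid points, all within $O(N^{-1/2})$ of $\bar\eta$. By a union bound, we may treat $\eta_0$ as a deterministic sequence of such points.

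Let $w=\Gamma_{\eta_0}^{-1}\mathbb D_{\eta_0}\mathcal I_N(\eta_0)^{-1}\ell$. Since $\mathbb D_{\eta_0}^*w=\ell$, Lemma 3 yields
$$\ell^\top(\tilde\eta-\eta)=\langle w,\mathbb K_{\eta_0}\Delta\rangle+O_P(\|w\|/N).$$
Uniform order statistics satisfy $\mathsf Et_i=\frac i{N+1}$ and $\operatorname{Cov}(t_i,t_j)=G(\frac i{N+1},\frac j{N+1})/(N+2)$. Hence, uniformly in $x,y$,
$$\mathsf E[\Delta(x)\Delta(y)]=G(x,y)/N+O(N^{-2}).$$
Both terms in the error are thus $O_P(\langle w,\Gamma_{\eta_0}w\rangle^{1/2})$. Finally, Lemma 1(iii) gives
$$\langle w,\Gamma_{\eta_0}w\rangle=\ell^\top\mathcal I_N(\eta_0)^{-1}\ell\asymp r_N(\ell)^2 .$$

3) Set $v=2M\mathcal I_N(\bar\eta)^{-1}\ell/r_N(\ell)$ and $\eta^+=\bar\eta+v$. Then $\ell^\top v=2Mr_N(\ell)$ and $v^\top\mathcal I_N(\bar\eta)v=4M^2$. By Lemma 1(ii), $\eta^+\in\mathcal B_N(H)$ for some $H$ and all large $N$.

If the claim fails, then along a subsequence there are tests between $\mathsf P_{\bar\eta}$ and $\mathsf P_{\eta^+}$ whose two error probabilities vanish. Additional Gaussian noise can be simulated, and a randomized test can be thresholded at $1/2$. We may therefore assume that $\sigma_N=(\log N)/N$ and that there are sets $E_N\subset\mathbb R^N$ with
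$$\mathsf P_{\bar\eta}(E_N)\to0,\qquad \mathsf P_{\eta^+}(E_N^c)\to0. \tag{6}$$

*Displacing the labels.* Let $u$ minimize $\mathcal E(v,\cdot)$. Then $\|u'\|\le2MN^{-1/2}$ and $\|\mathbb Dv+\mathbb Ku\|\le2M/N$, so Lemma 1(i) gives $\|u''\|\le C$. Since $u'$ vanishes somewhere,
$$\|u'\|_\infty^2\le2\|u'\|\|u''\|\to0 .$$
For large $N$, the map $x\mapsto x+u(x)$ is therefore an increasing bijection of $[0,1]$, and the labels $t_i^+=t_i+u(t_i)$ have the same ranks as the $t_i$.

The image of the uniform law under this map has a density whose square integrates to
$$\int_0^1\frac{dx}{1+u'}=1+\int_0^1\frac{(u')^2}{1+u'}dx\le1+\frac{8M^2}N .$$
Consequently, the likelihood ratio of $t^+$ with respect to $t$ has second moment at most $e^{8M^2}$. Events of vanishing probability for $t$ also have vanishing probability for $t^+$.

*Comparing the equilibria.* Suppose that $t$ is $K$-regular, so that $t^+$ is $(K+2M)$-regular. Mark quantities evaluated at $(\eta^+,t^+)$ with a plus sign. Then
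$$(I-\bar A^+)(m^+-m)=\mathbf a^+-\mathbf a+(\bar A^+-\bar A)m. \tag{7}$$
Expand the right side to first order in $v$ and the $u(t_j)$, all of which are $O(N^{-1/2})$. In the first-order terms, replace $m_j$ by $\bar s(t_j)$ using Lemma 2(ii), and replace averages by integrals using (1). For the average involving $u(t_j)$, note that $y\mapsto\partial_yW(t_i,y)\bar s(y)u(y)$ has total variation $O(N^{-1/2})$. Each step costs $O(1/N)$ per entry. Thus entry $i$ of (7) equals $(\mathbb Dv+\mathbb Ku)(t_i)+O(1/N)$, and
$$N|m^+-m|^2\le C+CN\sum_i(\mathbb Dv+\mathbb Ku)(t_i)^2 .$$
The last term has expectation $CN^2\|\mathbb Dv+\mathbb Ku\|^2\le C$. Hence $N|m^+-m|^2=O_P(1)$.

*Comparing the laws.* Define
$$\tau_i=\frac{\log N}{b_i},\qquad V_i=\tau_i^2+\sum_{j\ne i}p_{ij}(1-p_{ij})m_j^2,\qquad \mathsf Q_{\eta,t}=\bigotimes_i\mathcal N\Big(m_i,\frac{b_i^2V_i}{N^2}\Big). \tag{8}$$
By Lemma 2(ii), the coordinate variances of $\mathsf Q_{\bar\eta,t}$ and $\mathsf Q_{\eta^+,t^+}$ are of order $1/N$, and their ratios are $1+O(N^{-1/2})$. Therefore
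$$\mathrm{KL}(\mathsf Q_{\bar\eta,t}\,\|\,\mathsf Q_{\eta^+,t^+})\le C+CN|m^+-m|^2=O_P(1).$$
Recall also that, for probability measures $\mu,\nu$ and any event $E$,
$$\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu\|\nu)+\log2. \tag{9}$$

By (6) and the comparison of $t^+$ with $t$, both $\mathsf P_{\bar\eta,t}(E_N)$ and $\mathsf P_{\eta^+,t^+}(E_N^c)$ tend to zero in probability. By Lemma 5, so do $\mathsf Q_{\bar\eta,t}(E_N)$ and $\mathsf Q_{\eta^+,t^+}(E_N^c)$. Inequality (9) then gives $\mathsf Q_{\bar\eta,t}(E_N^c)\to0$ in probability. This contradicts $\mathsf Q_{\bar\eta,t}(E_N)+\mathsf Q_{\bar\eta,t}(E_N^c)=1$. ∎

**Remark.** We do not claim the lower bound for arbitrary estimators that see the actions with infinite precision. It does hold at $\sigma_N=0$ for estimators that are Lipschitz in the $L^2$ norm with constant $o(Nr_N(\ell)/\log N)$. Indeed, noise of size $(\log N)/N$ changes such an estimator by $o_P(r_N(\ell))$, so part 3 applies with $2M$ in place of $M$.

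## V. EXPLICIT RATES

Theorem 1 reduces the statistical question to the deterministic problem (3). We now solve that problem up to constants in several cases.

### A. LQ games with monotone equilibria

**Proposition 1 (Two possible rates).** *Let Assumptions 1 and 2 hold. Suppose that $\bar s'$ has no zero in $[0,1]$ and that $\mathbb K$ is injective on $L^2$. Then $u_v:=-\mathbb K^{-1}\mathbb Dv$ is a well-defined $C^1$ function. Let*
$$\mathcal V=\{v\in\mathbb R^n:u_v(0)=u_v(1)=0\}.$$
*If $\ell\perp\mathcal V$, then $r_N(\ell)\asymp N^{-3/4}$. Otherwise $r_N(\ell)\asymp N^{-1/2}$.*

Here every parameter change can be imitated by a displacement $u_v$. The only obstruction is that the displacement must fix the endpoints of $[0,1]$. In particular, at most two linearly independent functions $\ell^\top\eta$ can be estimated faster than $N^{-1/2}$ in this setting.

### B. LQ games with homogeneous parameters

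Let $a_\eta\equiv\eta_1$ and $b_\eta\equiv\eta_2$, so that $\mathbb Dv=v_1+v_2\bar z$. As in [1, Proposition 3], the identity
$$\mathbb D(\eta-\bar\eta)=(\mathbb I-\eta_2\mathbb W)(\bar s_\eta-\bar s)$$
shows that an interior point $\bar\eta$ satisfies Assumption 2 exactly when $\bar z$ is not constant.

**Proposition 2 (Least squares).** *In a homogeneous game satisfying Assumptions 1 and 2, with $0\le\sigma_N\le N^{-1/2}$, we have $|\hat\eta-\bar\eta|=O_P(N^{-1/2})$ and*
$$\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\mathsf P_{\bar\eta}\big(|\hat\eta-\bar\eta|\le\epsilon N^{-1/2}\big)=0 .$$

The next result shows that this can be worse than the minimax rate by a polynomial factor.

**Proposition 3 (Faster rates).** *Consider a homogeneous game satisfying Assumption 1, with $\bar\eta$ interior to $\Xi$. Let $W(x,y)=g(x)g(y)$, where $g>0$ and*
$$g'(x)=\rho(x)[x(1-x)]^{k-1}$$
*for an integer $k\ge1$ and a positive $\rho\in C^1([0,1])$. Then Assumption 2 holds, and $r_N(\ell)\asymp N^{-1+1/(4k)}$ for every $\ell\ne0$.*

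No improvement over $N^{-1/2}$ holds for all smooth graphons, even with two parameters and an increasing equilibrium.

**Proposition 4 (No faster rate).** *Let $\chi(x)=6x^2-6x+1$ and*
$$W(x,y)=\frac3{10}+\frac{xy}{50}+\frac59\chi(x)\chi(y),\qquad\bar\eta=(1,3).$$
*Take $\Xi$ to be a sufficiently small closed ball around $\bar\eta$, and $\mathcal S=[0,s_{\max}]$ with $s_{\max}$ sufficiently large. The homogeneous game satisfies Assumptions 1 and 2, and $\bar s$ is affine and strictly increasing. Moreover, $r_N(\ell)\asymp N^{-1/2}$ for both $\ell=(1,0)$ and $\ell=(0,1)$.*

## VI. CONCLUSIONS

For smooth LQ games observed through ranks, with measurement error between $(\log N)/N$ and $N^{-1/2}$, the variational problem (3) determines the local minimax rate. One linear correction of the estimator in [1] attains it. In homogeneous games the gain in the exponent can be arbitrarily close to $1/2$, and it can also be zero. The lower bound does not apply to estimators that use the numerical values of the labels. It does apply when even the ranks are withheld, but we have not proved a matching upper bound in that case. Nonlinear best responses and discontinuous graphons, including block models, are also outside our results.

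## APPENDIX

### A. Auxiliary lemmas

Assumptions 1 and 2 are in force. Estimates conditional on the labels are uniform over $\eta\in\Xi$ and $K$-regular $t$, with constants that may depend on $K$.

**Lemma 1.**

(i) *Identity (3) holds, and the minimizer satisfies $u''=N\mathbb K_\eta^*(\mathbb D_\eta v+\mathbb K_\eta u)$.*

(ii) *For $\eta$ in a neighborhood of $\bar\eta$, we have $cN|v|^2\le v^\top\mathcal I_N(\eta)v\le CN^2|v|^2$.*

(iii) *For fixed $H$ and large $N$, we have $v^\top\mathcal I_N(\eta)v\asymp v^\top\mathcal I_N(\bar\eta)v$ uniformly in $v$ and $\eta\in\mathcal B_N(H)$.*

*Proof.* (i) Put $w=\Gamma_\eta^{-1}\mathbb D_\eta v$ and $u=-N^{-1}\mathbb G\mathbb K_\eta^*w$. The operator $\mathbb G$ inverts $-d^2/dx^2$ with zero boundary values. Thus $u\in H_0^1$, $u''=N^{-1}\mathbb K_\eta^*w$ and $\mathbb D_\eta v+\mathbb K_\eta u=N^{-2}w$. This gives the stated equation, which is the first-order condition of the strictly convex problem (3). The minimum value is $\langle w,\Gamma_\eta w\rangle=v^\top\mathcal I_N(\eta)v$.

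(ii) For the upper bound, take $u=0$. Differentiating the equilibrium equation gives
$$(\mathbb I-b_\eta\mathbb W)(v^\top\nabla_\eta\bar s_\eta)=\mathbb D_\eta v .$$
Assumption 2 therefore implies $|v|\le C\|\mathbb D_\eta v\|$ at $\bar\eta$, and nearby by continuity. Hence
$$N|v|^2\le CN\big(\|\mathbb D_\eta v+\mathbb K_\eta u\|^2+\|u'\|^2\big)\le C\mathcal E_\eta(v,u).$$

(iii) The operators $\mathbb D_\eta$ and $\mathbb K_\eta$ are Lipschitz in $\eta$. Together with the last display, this gives
$$\mathcal E_\eta(v,u)\le2\mathcal E_{\bar\eta}(v,u)+CN(|v|^2+\|u'\|^2)\le C\mathcal E_{\bar\eta}(v,u).$$
The same argument applies with $\eta$ and $\bar\eta$ exchanged. ∎

**Lemma 2.** *There is $\beta<1$ such that the following hold for large $N$, conditionally on $K$-regular labels.*

(i) *We have $\|\bar A\|\le\beta$ and $\|Z\|=O_P(\sqrt N)$. The event $\mathcal G=\{\|A\|\le\beta\}$ has probability at least $1-e^{-cN^2}$.*

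(ii) *$\max_i|m_i-\bar s_\eta(t_i)|=O(N^{-1/2})$.*

(iii) *With probability tending to one, the equilibrium is unique and equals $(I-A)^{-1}\mathbf a$. Moreover, $|s-m|=O_P(1)$.*

*Proof.* (i) The step kernel of $\bar P$ is within $O(N^{-1/2})$ of $W$ in $L^2([0,1]^2)$. Hence $\|\bar P\|/N=\lambda_{\max}(\mathbb W)+o(1)$. Hoeffding's inequality on a $1/4$-net of the unit sphere gives
$$\Pr(\|Z\|>h)\le2\cdot9^Ne^{-ch^2}.$$
Choose $\beta$ strictly between $\max_\eta\|b_\eta\|_\infty\lambda_{\max}(\mathbb W)$ and $1$, and the claims follow.

(ii) The rows of $\bar A$ have Euclidean norm $O(N^{-1/2})$. The identity $(I-\bar A)^{-1}=I+\bar A(I-\bar A)^{-1}$ then shows that this inverse is bounded in the maximum norm. By (1), the entries of $(I-\bar A)(m-[\bar s_\eta(t_i)]_i)$ are $O(N^{-1/2})$, which proves the claim.

(iii) On $\mathcal G$, the matrix $(I-A)^{-1}$ is likewise bounded in both norms, and
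$$(I-A)^{-1}\mathbf a-m=(I-A)^{-1}BZm/N .$$
The right side has Euclidean norm $O_P(1)$. By Hoeffding's inequality, its maximum norm is $O_P(\sqrt{\log N/N})$. Thus $(I-A)^{-1}\mathbf a$ is interior with probability tending to one. It is then the unique fixed point of the best response map, which is a contraction on $\mathcal G$. ∎

**Lemma 3.** *Let $0\le\sigma_N\le N^{-1/2}$. Let $\eta,\eta_0\in\Xi$ and $w\in L^2$ be deterministic sequences with $|\eta-\eta_0|=O(N^{-1/2})$. When the true parameter is $\eta$, we have $\|Y-\bar s_\eta\|=O_P(N^{-1/2})$ and*
$$\langle w,R_{\eta_0}\rangle=\langle w,\mathbb D_{\eta_0}(\eta-\eta_0)+\mathbb K_{\eta_0}\Delta\rangle+O_P(\|w\|/N).$$

*Proof.* Since $K$ is arbitrary, we may condition on $K$-regular labels. Lemma 2 gives $\|s-\bar s_\eta\|=O_P(N^{-1/2})$, and the first claim follows.

Write $T(x)=x+\Delta(x)$. With probability tending to one, the equilibrium satisfies
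$$s=a_\eta(T)+b_\eta(T)\int_0^1W(T(\cdot),T(y))s(y)dy+\frac{BZs}N+O(1/N),$$
where the remainder accounts for the zero diagonal. Expand to first order in $\Delta$. Replace $s$ by $\bar s_\eta$ in the first-order terms, and replace $Zs$ by $Zm$. By Lemma 2, each operation costs $O_P(1/N)$ in $L^2$. Since $a_\eta'+b_\eta'\bar z_\eta+b_\eta\bar z_\eta'=\bar s_\eta'$, we obtain
$$R_\eta=\mathbb K_\eta\Delta+\frac{BZm}N+\sigma_N(\mathbb I-b_\eta\mathbb W)\xi+O_P(1/N)\quad\text{in }L^2 .$$

Let $w_i$ be the average of $w$ on cell $i$. The inner products of $w$ with the second and third terms are centered, with variances at most
$$N^{-4}\sum_{i<j}(w_ib_im_j+w_jb_jm_i)^2\qquad\text{and}\qquad C\sigma_N^2\|w\|^2/N .$$
Both are $O(\|w\|^2/N^2)$. Finally, Taylor's formula and the first claim give $R_{\eta_0}-R_\eta=\mathbb D_{\eta_0}(\eta-\eta_0)+O_P(1/N)$ in $L^2$, while $\|(\mathbb K_\eta-\mathbb K_{\eta_0})\Delta\|=O(1/N)$. ∎

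### B. Auxiliary lemmas for the lower bound

We use the following case of Chatterjee's inequality [14, Theorem 2.2]. Let $\Phi$ be a polynomial of a standard Gaussian vector, with mean zero and variance $\varsigma^2>0$. Then
$$d_{\rm TV}\big(\Phi,\mathcal N(0,\varsigma^2)\big)\le2\sqrt5\,\varsigma^{-2}\,(\mathsf E|\nabla\Phi|^4)^{1/4}(\mathsf E\|\nabla^2\Phi\|^4)^{1/4}. \tag{10}$$

**Lemma 4.** *Fix $\delta\in(0,1/2)$ and $K>0$. Let $Z$ be the centered adjacency matrix of a graph with independent links of probabilities $p_{ij}\in[\delta,1-\delta]$. Let $y_i$ and $\tau_i/\log N$ be deterministic numbers in $[\delta,1/\delta]$, and put $X=Zy+[\tau_i\xi_i]_i$. There are $c>0$ and $N_0$, depending only on $\delta$ and $K$, such that the density of $X$ satisfies*
$$f(x)\ge c\prod_i(2\pi\operatorname{Var}X_i)^{-1/2}\qquad\text{for }N\ge N_0,\ |x|\le K\sqrt N .$$

*Proof.* For a pair $e=\{i,j\}$ and $\theta\in\mathbb R^N$, write $\theta_e=\theta_iy_j+\theta_jy_i$. The covariance $\Sigma$ of $X$ satisfies
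$$\theta^\top\Sigma\theta=\sum_ep_e(1-p_e)\theta_e^2+\sum_i\tau_i^2\theta_i^2 .$$
Since $\sum_{i<j}(w_i+w_j)^2\ge(N-2)|w|^2$, taking $w_i=\theta_i/y_i$ shows that $cNI\preceq\Sigma\preceq CNI$.

Let $\varphi$ be the characteristic function of $X$, and put $D=(2\pi)^{N/2}(\det\Sigma)^{-1/2}$. By Fourier inversion and Hadamard's inequality, it suffices to prove
$$\int_{\mathbb R^N}\varphi(\theta)e^{-\mathrm i\theta^\top x}d\theta\ge cD. \tag{11}$$

*Step 1: An integrable bound near zero.* For small fixed $\epsilon\le1/2$, on the cube $\mathcal C=[-\epsilon,\epsilon]^N$ we have
$$\varphi(\theta)=\exp\Big(-\tfrac12\theta^\top\Sigma\theta-\mathrm iU_3+U_4+O\big(N\textstyle\sum_i|\theta_i|^5\big)\Big). \tag{12}$$
Here $U_r=\sum_e\kappa_{r,e}\theta_e^r/r!$, and $\kappa_{r,e}$ is the $r$th cumulant of link $e$. In particular,
$$|\varphi(\theta)|e^{\theta^\top\Sigma\theta/2}\le\exp\big(C_1N\textstyle\sum_i\theta_i^4\big)\quad\text{on }\mathcal C,$$
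with $C_1$ independent of $\epsilon$.

Now let $\theta\sim\mathcal N(0,\Sigma^{-1})$. Let $h(w)=2C_1Nw^4$ on $[-\epsilon,\epsilon]$, extended along its tangent lines. This function is convex and is bounded by both $2C_1Nw^4$ and $8C_1N\epsilon^2w^2$. Choose $C_0$ with $\Sigma^{-1}\preceq C_0I/N$. Adding an independent centered Gaussian vector turns $\theta$ into a vector of independent copies of $\omega\sim\mathcal N(0,C_0/N)$. Jensen's inequality gives
$$\mathsf Ee^{\sum_ih(\theta_i)}\le\big(1+\mathsf E[h(\omega)e^{h(\omega)}]\big)^N\le(1+C/N)^N,$$
provided $8C_0C_1\epsilon^2\le1/4$. Therefore
$$\mathsf E\big[1_{\mathcal C}\,|\varphi(\theta)|^2e^{\theta^\top\Sigma\theta}\big]\le C. \tag{13}$$
We choose the constants so that this argument also covers the model restricted to any set of at least $N/2$ vertices.

*Step 2: The integral over the cube.* The probability that $\theta\in\mathcal C$ tends to one, and the remainder in (12) is $O_P(N^{-1/2})$. We have $|\mathsf EU_4|\le C$. The Gaussian Poincaré inequality gives
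$$\operatorname{Var}U_4\le\frac CN\mathsf E|\nabla U_4|^2\le CN\sum_i\mathsf E\theta_i^6=O(1/N).$$

The centered polynomial $\Phi=U_3+\theta^\top x$ satisfies
$$|\nabla\Phi|^2\le C\Big(N^2\sum_i\theta_i^4+|x|^2\Big),\qquad\|\nabla^2\Phi\|\le CN\max_i|\theta_i| .$$
In the standard Gaussian coordinates $\Sigma^{1/2}\theta$, the last two factors in (10) are thus $O(1)$ and $O(\sqrt{\log N/N})$. By the Poincaré inequality, the variance $\varsigma^2$ of $\Phi$ is bounded. Both $\mathsf Ee^{-\mathrm i\Phi}$ and $e^{-\varsigma^2/2}$ are within $\varsigma^2/2$ of $1$, so
$$|\mathsf Ee^{-\mathrm i\Phi}-e^{-\varsigma^2/2}|\le\min\big\{\varsigma^2,\ C\varsigma^{-2}\sqrt{\log N/N}\big\}\to0 .$$
Bound (13) provides uniform integrability. The part of (11) over $\mathcal C$ therefore equals
$$D\big(e^{\mathsf EU_4-\varsigma^2/2}+o(1)\big)\ge cD .$$

*Step 3: The complement of the cube.* Consider the region where $|\theta_i|>\epsilon$ exactly for $i\in S$, and let $k=|S|\ge1$. Discarding all links that meet $S$ gives
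$$|\varphi(\theta)|\le|\varphi_0(\theta_{S^c})|\prod_{i\in S}e^{-\tau_i^2\theta_i^2/2},$$
where $\varphi_0$ belongs to the model on $S^c$. Each coordinate in $S$ contributes at most $e^{-c\log^2N}$ to the integral.

Suppose first that $k\le N/2$, and let $\Sigma_0$ be the covariance of the model on $S^c$. By (13), the remaining integral is at most $C(2\pi)^{(N-k)/2}(\det\Sigma_0)^{-1/2}$. The principal submatrix of $\Sigma$ on $S^c$ exceeds $\Sigma_0\succeq cNI$ by a diagonal matrix with entries at most $Ck$. Fischer's inequality gives
$$\det\Sigma\le(CN)^k(1+Ck/N)^N\det\Sigma_0\le(C'N)^k\det\Sigma_0 .$$
The remaining integral is thus at most $(CN)^kD$. If $k>N/2$, it is at most $1$, which is again at most $(CN)^kD$.

Summing over $S$, the complement of the cube contributes at most
$$D\sum_{k\ge1}\big(CN^2e^{-c\log^2N}\big)^k=o(D).$$
This proves (11). ∎

**Lemma 5.** *Let $\sigma_N=(\log N)/N$, and define $\mathsf Q_{\eta,t}$ by (8). For all $K,\epsilon>0$ there is $\delta>0$ such that, for large $N$, all $\eta\in\Xi$, all $K$-regular $t$ and all Borel sets $E$,*
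$$\mathsf Q_{\eta,t}(E)\ge\epsilon\quad\Longrightarrow\quad\mathsf P_{\eta,t}(E)\ge\delta .$$

*Proof.* *Step 1: Moving the noise into the payoffs.* Draw $P$ conditionally on $\mathcal G$. Let $\mathsf P^*$ and $\mathsf P^\circ$ be the respective laws of
$$(I-A)^{-1}\mathbf a+\sigma_N\xi\qquad\text{and}\qquad(I-A)^{-1}(\mathbf a+\sigma_N\xi).$$
By Lemma 2, $d_{\rm TV}(\mathsf P^*,\mathsf P_{\eta,t})\to0$.

Given $P$, the two vectors are Gaussian with the same mean. Their covariances are $\sigma_N^2I$ and $\sigma_N^2\Omega$, where $\Omega=(I-A)^{-1}(I-A)^{-\top}$. The eigenvalues of $\Omega$ lie in $[1/4,(1-\beta)^{-2}]$, and $\|\Omega-I\|_F\le C\|A\|_F\le C$. Hence $\mathrm{KL}(\mathsf P^\circ\|\mathsf P^*)\le C$. By (9), it suffices to prove the lemma with $\mathsf P^\circ$ in place of $\mathsf P_{\eta,t}$.

Since $\operatorname{tr}A=0$, on $\mathcal G$ we have
$$\log\det(I-A)=-\sum_{k\ge2}\frac{\operatorname{tr}A^k}k\ge-\frac{\|A\|_F^2}{1-\beta}\ge-C .$$
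Let $\phi$ be the density of $\sigma_N\xi$. A change of variables shows that the density of $\mathsf P^\circ$ satisfies
$$p^\circ(y)\ge c\,\mathsf E[1_{\mathcal G}\,\phi(y-\mathbf a-Ay)]\ge c\big(F(y)-e^{-cN^2}\sigma_N^{-N}\big), \tag{14}$$
where $F(y)=\mathsf E\phi(y-\mathbf a-Ay)$. These expectations use the original independent links.

For fixed $y$, let $f_y$ be the density of $X=Zy+[\tau_i\xi_i]_i$. Then
$$F(y)=f_y(x)\prod_i\frac N{b_i},\qquad x:=NB^{-1}(I-\bar A)(y-m). \tag{15}$$

*Step 2: Exponential tilting.* Draw $y$ from $\mathsf Q_{\eta,t}$. Write $y_i=m_i+\gamma_i\lambda_i$, where $\gamma_i=b_iV_i/N\asymp1$ and the $\lambda_i\sim\mathcal N(0,1/V_i)$ are independent. The density $q$ of $\mathsf Q_{\eta,t}$ and the point $x$ become
$$q(y)=e^{-\frac12\sum_iV_i\lambda_i^2}\prod_i\frac N{b_i\sqrt{2\pi V_i}},\qquad x_i=V_i\lambda_i-\sum_{j\ne i}p_{ij}\gamma_j\lambda_j. \tag{16}$$
We may restrict to $\max_i|\lambda_i|\le N^{-1/3}$, which has probability tending to one.

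With $y$ and $\lambda$ fixed, tilt the law of $X$ by $e^{\lambda^\top X-\Lambda}$, where $\Lambda=\log\mathsf Ee^{\lambda^\top X}$. The links remain independent and their probabilities change by $o(1)$. The Gaussian terms change only in mean. Let $\mu$ be the tilted mean, $\tilde V_i$ the tilted variances, and $\tilde f$ the tilted density of $X-\mu$. Then
$$f_y(x)=e^{\Lambda-\lambda^\top x}\tilde f(x-\mu). \tag{17}$$
We claim that
$$\Lambda-\lambda^\top x=-\tfrac12\sum_iV_i\lambda_i^2+O_P(1),\qquad|x-\mu|=O_P(\sqrt N),\qquad\sum_i\Big(\frac{\tilde V_i}{V_i}-1\Big)=O_P(1). \tag{18}$$

Put $\nu_{ij}=p_{ij}(1-p_{ij})$, $\psi_{ij}(w)=\log\mathsf Ee^{wZ_{ij}}$ and
$$\lambda_{ij}=\lambda_iy_j+\lambda_jy_i=\lambda_im_j+\lambda_jm_i+(\gamma_i+\gamma_j)\lambda_i\lambda_j .$$
For the first estimate, we have $\Lambda=\sum_{i<j}\psi_{ij}(\lambda_{ij})+\frac12\sum_i\tau_i^2\lambda_i^2$. Taylor's formula gives
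$$\Lambda=\tfrac12\sum_iV_i\lambda_i^2+\sum_{i<j}\nu_{ij}m_im_j\lambda_i\lambda_j+\sum_{i<j}c_{ij}(\lambda_i,\lambda_j)+O\Big(N\sum_i\lambda_i^4\Big).$$
Here the $c_{ij}$ are homogeneous cubics with bounded deterministic coefficients. The off-diagonal quadratic sum is centered with variance $O(1)$. The cubics are centered, have variance $O(N^{-3})$, and are independent unless their pairs share a vertex. Their sum therefore has variance $O(1)$. The remainder has bounded expected absolute value. Similarly, (16) gives $\lambda^\top x=\sum_iV_i\lambda_i^2+O_P(1)$. This proves the first estimate.

Next, $\mu_i=\sum_{j\ne i}\psi_{ij}'(\lambda_{ij})y_j+\tau_i^2\lambda_i$, so
$$\mu_i-x_i=\sum_{j\ne i}(\nu_{ij}m_im_j+p_{ij}\gamma_j)\lambda_j+O(N\lambda_i^2+|\lambda|^2).$$
Each entry has bounded second moment, which proves the second estimate.

Finally, $\tilde V_i=\sum_{j\ne i}\psi_{ij}''(\lambda_{ij})y_j^2+\tau_i^2$. Each summand equals $\nu_{ij}m_j^2$, plus a linear form in $(\lambda_i,\lambda_j)$ with bounded deterministic coefficients, plus $O(\lambda_i^2+\lambda_j^2)$. Since $V_i\asymp N$, the last sum in (18) equals $\sum_i\alpha_i\lambda_i+O(|\lambda|^2)$ with bounded deterministic $\alpha_i$. This is $O_P(1)$.

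*Step 3: Conclusion.* The second estimate in (18) allows us to apply Lemma 4 to $\tilde f(x-\mu)$. The third gives $\prod_i\tilde V_i\le e^{O_P(1)}\prod_iV_i$. Combining (15)–(18), we obtain $F(y)\ge e^{-O_P(1)}q(y)$.

Since $\log q(y)=\frac N2\log N+O_P(N)$, the subtracted term in (14) is negligible. Thus there is $c_\epsilon>0$ such that $p^\circ\ge c_\epsilon q$ outside a set of $\mathsf Q_{\eta,t}$-probability at most $\epsilon/2$. If $\mathsf Q_{\eta,t}(E)\ge\epsilon$, then $\mathsf P^\circ(E)\ge c_\epsilon\epsilon/2$. ∎

### C. Omitted proofs

**Proof of Proposition 1.** The operator $\mathbb K$ is an invertible multiplication operator plus a compact operator. By the Fredholm alternative, it is invertible. The identity
$$\bar s'u_v=-\mathbb Dv-b\int_0^1\partial_yW(\cdot,y)\bar s(y)u_v(y)dy$$
shows that $u_v\in C^1$ with norm at most $C|v|$. Moreover,
$$\mathcal E(v,u)\asymp N\|u'\|^2+N^2\|u-u_v\|^2 .$$
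We claim that
$$v^\top\mathcal I_N(\bar\eta)v\asymp N|v|^2+N^{3/2}\big(u_v(0)^2+u_v(1)^2\big). \tag{19}$$

For the upper bound, take
$$u(x)=u_v(x)-u_v(0)(1-\sqrt Nx)_+-u_v(1)\big(1-\sqrt N(1-x)\big)_+ .$$
For the lower bound, let $u\in H_0^1$ and $f=u-u_v$. Since $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$, Lemma 1(ii) gives
$$N^{3/2}\|f\|_\infty^2\le2N^2\|f\|^2+N\|f'\|^2\le C\mathcal E(v,u)+CN|v|^2\le C\mathcal E(v,u).$$
At the endpoints $f=-u_v$, so (19) follows. The quadratic form on the right of (19) has eigenvalues $N$ on $\mathcal V$ and of order $N^{3/2}$ on $\mathcal V^\perp$. Inverting it gives the result. ∎

**Proof of Proposition 2.** The upper bound is (5). With probability tending to one, $\hat\eta$ is interior. Since $\bar s_\eta$ is proportional to $\eta_1$, the first-order condition gives $\langle\bar s_{\hat\eta},Y-\bar s_{\hat\eta}\rangle=0$. Hence, with probability tending to one,
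$$|\langle\bar s,Y-\bar s\rangle|\le C|\hat\eta-\bar\eta| .$$

Let $\mathbb M=(\mathbb I-\bar\eta_2\mathbb W)^{-1}$ and $w=\mathbb M\bar s$. We have $Y-\bar s=\mathbb MR_{\bar\eta}$. By Lemma 3 and the convergence of the uniform quantile process to a Brownian bridge,
$$\sqrt N\langle\bar s,Y-\bar s\rangle\ \Rightarrow\ \mathcal N\big(0,\langle\mathbb K^*w,\mathbb G\mathbb K^*w\rangle\big).$$
Since $\mathbb G$ is positive definite, it remains to show that $\mathbb K^*w\ne0$.

Using $\bar\eta_2\mathbb Ww=w-\bar s$, we find
$$\mathbb K^*w=\bar s'w+\bar s(w-\bar s)'=(\bar s\,\mathbb L\bar s)',\qquad\mathbb L:=\mathbb M-\tfrac12\mathbb I .$$
The operator $\mathbb L$ is self-adjoint and positive definite because $\bar\eta_2\|\mathbb W\|<1$. Suppose that $\mathbb K^*w=0$. Then $\mathbb L\bar s=\gamma/\bar s$, where $\gamma=\langle\bar s,\mathbb L\bar s\rangle>0$. Put $f=\mathbb L1=\bar s/\bar\eta_1-\frac12$. The Cauchy–Schwarz inequality for $\mathbb L$ gives
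$$\gamma\int\frac1{\bar s}\int\bar sf=\langle1,\mathbb L\bar s\rangle^2\le\gamma\int f .$$
However, $\bar s\ge\bar\eta_1$ is not constant. On this range $\bar sf$ is strictly increasing in $\bar s$, while $1/\bar s$ is strictly decreasing. Their covariance is negative, so $\int f<\int(1/\bar s)\int\bar sf$. This is a contradiction. ∎

**Proof of Proposition 3.** Let $\mu=\langle g,\bar s\rangle>0$. Then $\bar z=\mu g$ is not constant, so Assumption 2 holds. Moreover,
$$\mathbb Ku=\mathbb T(g'u),\qquad\mathbb Tf:=\bar\eta_2\big(\mu f+\langle\bar s,f\rangle g\big).$$
The operator $\mathbb T$ is invertible because $\mu+\langle\bar s,g\rangle=2\mu\ne0$, and it preserves $\operatorname{span}\{1,g\}$. Thus $\mathbb Dv=\mathbb T\phi$, where $\phi=\alpha_1+\alpha_2g$ and $|\alpha|\asymp|v|$. It follows that
$$\mathcal E(v,u)\asymp N\|u'\|^2+N^2\|\phi+g'u\|^2 .$$

Set $h=\frac14N^{-1/(2k)}$ and $J=[0,h]\cup[1-h,1]$. Every $u\in H_0^1$ satisfies $|u|\le\sqrt h\,\|u'\|$ on $J$, so
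$$\int_J(g'u)^2\le Ch^{2k}\|u'\|^2\le C\|u'\|^2/N .$$
Since $g(0)\ne g(1)$, we have $\int_J\phi^2\ge ch|v|^2$ for large $N$. Therefore $\mathcal E(v,u)\ge cN^2h|v|^2$.

Conversely, take $u=-\phi/g'$ outside $J$, and interpolate linearly to zero at the endpoints. Then $\|u'\|^2\le Ch^{1-2k}|v|^2$. The function $\phi+g'u$ vanishes outside $J$ and is bounded by $C|v|$ on $J$. This gives $\mathcal E(v,u)\le CN^2h|v|^2$. Both eigenvalues of $\mathcal I_N(\bar\eta)$ are thus of order $N^{2-1/(2k)}$. ∎

**Proof of Proposition 4.** The polynomial $\chi$ takes values in $[-1/2,1]$, is orthogonal to affine functions, and satisfies $\int\chi^2=1/5$. Hence
$$0<\tfrac3{10}-\tfrac5{18}\le W\le\tfrac8{25}+\tfrac59<1,\qquad\lambda_{\max}(\mathbb W)\le\max_x\int_0^1W(x,y)dy=0.31<\tfrac13 .$$
This verifies Assumption 1.

The operator $\mathbb W$ preserves affine functions, so $\bar s$ is affine. Let $\mu=\int\bar s$ and $\nu=\int y\bar s(y)dy$, so that $0<\nu<\mu$. Then
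$$\bar z(x)=\frac{3\mu}{10}+\frac{\nu x}{50},\qquad\bar s'=\kappa:=\frac{3\nu}{50}>0 .$$
In particular, Assumption 2 holds.

Take $u(x)=x(1-x)=(1-\chi(x))/6$ and $q=(\bar su)'$. The function $q+\kappa\chi/2$ is affine, and
$$\int q=0,\qquad\int yq(y)dy=-\frac\mu6,\qquad\int\chi q=-\frac\kappa{10}.$$
Integration by parts now gives
$$\mathbb Ku=\kappa u-3\mathbb Wq=\frac\kappa6(1-\chi)+\frac{\mu x}{100}+\frac\kappa6\chi=\frac{\nu+\mu x}{100}.$$
Thus $\mathbb Dv+\mathbb Ku=0$ for
$$v_1=\frac{3\mu^2}{20\nu}-\frac\nu{100}>0,\qquad v_2=-\frac\mu{2\nu}<0 .$$
By (3), $v^\top\mathcal I_N(\bar\eta)v\le N\|u'\|^2=N/3$. The Cauchy–Schwarz inequality yields $r_N(\ell)\ge|\ell^\top v|\sqrt{3/N}$. Both coordinates of $v$ are nonzero, and part 1 of Theorem 1 gives the matching upper bound. ∎
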